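\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qee}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Online Ad Assignment with an Ad Exchange\\ and Bounded Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A publisher can give each arriving ad impression to a contracted advertiser or sell it at an ad exchange.
Dvo\v{r}\'ak and Henzinger showed how to earn all of the optimum's exchange revenue plus a fraction of its contract revenue that tends to $1-1/e$ for large contracts.
We determine how far this fraction can be raised if the publisher knows in advance that an advertiser who pays for $n$ impressions is interested in at most $d$ page views.
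We give an explicit function $\kappa$, falling from $1$ to $1-1/e$, such that no randomized algorithm guarantees more than $\kappa(d/n)$, while a deterministic algorithm guarantees $\kappa(d/n)-2/\sqrt n$.
The algorithm does so for all advertisers at once, with arbitrary weights and multi-slot pages.
For example, $\kappa(2)=3/4$.
We also show that the original fraction $1-(\frac{n}{n+1})^n$ is optimal for deterministic algorithms if and only if $d>n^2$.
\end{abstract}

\section{Introduction}
Publishers sell display ads through two channels. Contracts fix a number of impressions in advance, and ad exchanges buy any number of impressions at prices that vary from one page view to the next.
Dvo\v{r}\'ak and Henzinger~\cite{DH} treat the exchange as an advertiser of infinite capacity and give an online algorithm with a separate guarantee for each advertiser.
These guarantees have a jump. They stay below $1-1/e$ for every finite capacity, but equal $1$ for the exchange.
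Yet a contract that is large enough to take every page view it targets behaves exactly like an exchange.
This suggests measuring a contract against its \emph{supply}, the number of page views it could be shown on.
We find the best guarantee in terms of this measure, and it fills the whole range between the two values.

More formally, there is a set $A$ of contracted advertisers with capacities $n_a\ge1$, and an exchange $\alpha$.
Pages, i.e., finite sets of impressions, arrive one at a time.
With a page $S$ the algorithm learns weights $w_{i,a}\ge0$ for $i\in S$ and $a\in A\cup\{\alpha\}$, and it must assign the impressions of $S$ at once.
An assignment $\A$ is \emph{valid} if it gives each $a\in A$ at most one impression per page.
Disposal is free: the revenue $R_a(\A)$ from $a\in A$ is the sum of the $n_a$ largest weights assigned to $a$, or of all of them if there are fewer.
The revenue $R_\alpha(\A)$ is the total weight assigned to $\alpha$, and $R(\A)$ is the sum of all these revenues.
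By $OPT$ we denote a valid assignment of maximum revenue.

We add one piece of information. A page is \emph{eligible} for $a$ if $w_{i,a}>0$ for one of its impressions.
The algorithm is given a \emph{supply bound} $d_a\ge n_a$ for each $a\in A$, with the promise that at most $d_a$ pages are eligible for $a$.
Any bound on the total number of page views will do, and $d_a=\infty$ is the model of~\cite{DH}.
Weights and arrival order remain adversarial, and any number of advertisers may want the same impression.
An algorithm \emph{guarantees the coefficients} $c_a$ if
\begin{equation}\label{eq:goal}
 \E[R(\A)]\ \ge\ R_\alpha(OPT)+\sum_{a\in A}c_a\cdot R_a(OPT)
\end{equation}
on every input that keeps the promise.

The algorithm of~\cite{DH}, which builds on Feldman et al.~\cite{FKMMP}, guarantees $c_a=\gamma_{n_a}$, where $\gamma_n=1-(\frac n{n+1})^n$.
As noted there, the lower bounds of~\cite{KP,MSVV} show that for unbounded supply deterministic algorithms cannot beat $\gamma_n$ and randomized algorithms cannot beat $1-1/e$.

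To state our results let $F_0(g)=0$ and $F_k(g)=k(1-g^{1/k})$ for integers $k\ge1$ and $g\in[0,1]$.
Define $F_\rho(g)$ for real $\rho\ge0$ by linear interpolation between consecutive integers.
For $\rho\ge1$ the function $F_\rho$ decreases strictly from $\rho$ to $0$, and we define $\kappa(\rho)$ by
\[
 F_\rho\bigl(1-\kappa(\rho)\bigr)=1 .
\]
Thus $\kappa(K)=1-(1-1/K)^K$ for integers $K$, and $\kappa(1+\varphi)=1-\varphi/(1+\sqrt\varphi)^2$ for $0\le\varphi\le1$. Some rounded values follow.
\[
\begin{array}{c|ccccccc}
\rho&1&1.25&2&3&5&10&\to\infty\\ \hline
\kappa(\rho)&1&0.889&0.750&0.704&0.672&0.651&1-1/e
\end{array}
\]
We prove the following.
\begin{enumerate}
\item[(1)] No randomized algorithm guarantees a coefficient above $\kappa(d_a/n_a)$, even for one advertiser and 1-slot pages (Theorem~\ref{thm:lower}).
With many advertisers and multi-slot pages, the same bound holds for the ordinary competitive ratio without an exchange (Theorem~\ref{thm:ratio}).
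\item[(2)] A deterministic multi-slot algorithm guarantees $\kappa(d_a/n_a)-2/\sqrt{n_a}$ for all advertisers simultaneously (Theorem~\ref{thm:main}).
\item[(3)] A deterministic algorithm can guarantee more than $\gamma_{n_a}$ if and only if $d_a\le n_a^2$ (Theorem~\ref{thm:square}).
\item[(4)] For integral $d_a/n_a$ and large capacities, we find the optimal trade-off between the coefficient when the promise is kept and the coefficient when it is broken (Theorem~\ref{thm:robust}).
\end{enumerate}

\paragraph{Techniques}
We reduce the problem to a bidding game for one advertiser with unit weights.
This step combines the per-advertiser accounting of~\cite{DH} with the decomposition into weight levels of Devanur et al.~\cite{DHKMY}.
The main work is to solve the game.
Earlier algorithms for free disposal base their prices on the impressions an advertiser has \emph{received}.
Ours tracks the $n$ best opportunities the advertiser has \emph{seen}, whether won or lost, and buys just enough to keep up with them.
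The $d$ rounds then split into $n$ increasing chains, and the worst case consists of geometric chains of nearly equal length.

Buying just enough, with a geometric worst case, is the idea of the threat-based algorithm of El-Yaniv et al.~\cite{EFKT} for one-way trading, which corresponds to a single fractional chain.
To buy whole impressions deterministically we bid between two adjacent grid prices, one at which we need to buy and one at which we do not.
A related device is used for deterministic calibration~\cite{KF}.

\paragraph{Further Related Work}
The closest result is due to Feng and Niazadeh~\cite{FN}.
If the input arrives in $K$ batches, they obtain the optimal fractional ratio $1-(1-1/K)^K$, also with free disposal.
When $T$ pages arrive one by one, this is $1-1/e+O(1/T)$.
For $T=Kn$ pages and capacities $n$, Theorem~\ref{thm:main} reaches their $K$-batch ratio up to $2/\sqrt n$ without any batching.

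The same expression arises when each \emph{impression} has at most $K$ interested advertisers~\cite{BJN,ACR}.
The papers~\cite{NW,AS} combine that restriction with a bound on the supply from \emph{below}.
Abolhassani et al.~\cite{AENSTT} also assume surplus supply, together with a known distribution of exchange bids.
Wang et al.~\cite{WSSAT} study one-way trading of a single divisible resource with rate limits, a bounded price range, and a known or predicted horizon.
We are not aware of earlier tight bounds for ad assignment in terms of an upper bound on the ratio of supply to capacity.

\paragraph{Structure of the paper}
Section~\ref{sec:lower} contains the lower bounds.
Section~\ref{sec:rules} gives the reduction to the bidding game, and Section~\ref{sec:main} solves it.
Section~\ref{sec:square} proves the threshold $n^2$.
Section~\ref{sec:ext} deals with unknown exchange values and with supply bounds that turn out to be wrong.

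\section{A Lower Bound for Bounded Supply}\label{sec:lower}
We start with the case in which the supply is twice the capacity.

\begin{example}
Let $A=\{a\}$, $n_a=n$ and $d_a=2n$, and let $w_{i,a}=1$ for all impressions.
First $n$ single impressions with exchange value $1/2$ arrive, and the algorithm gives an expected fraction $y$ of them to $a$.
If the input stops, \eqref{eq:goal} requires $(1+y)/2\ge c_a$.
If $n$ impressions with exchange value $0$ follow, it requires $1+(1-y)/2\ge 1/2+c_a$.
Adding the two inequalities gives $c_a\le3/4$.

The algorithm of~\cite{DH} does not approach this bound.
If the input is one impression with exchange value slightly above $\gamma_n$, it sells the impression, while $OPT$ earns $1$ from $a$. \qee
\end{example}

\begin{theorem}\label{thm:lower}
If a randomized algorithm guarantees the coefficient $c$ for an advertiser with capacity $n$ and finite supply bound $d\ge n$, then $c\le\kappa(d/n)$.
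This holds already for 1-slot pages and a single contracted advertiser.
\end{theorem}

One might hope to get around this bound by giving up some exchange revenue.
The next theorem shows that in general this does not help.

\begin{theorem}\label{thm:ratio}
Let $d>n\ge1$ and $\delta>0$.
For sufficiently many advertisers, all of capacity $n$, no randomized algorithm achieves $\E[R(\A)]\ge(\kappa(d/n)+\delta)R(OPT)$ on all inputs with $d$ multi-slot pages, contract weights in $\{0,1\}$ and exchange values $0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
Given \emph{gains} $0<g_1\le\dots\le g_T\le1$, consider the input whose $j$-th page is a single impression with $w_{j,a}=1$ and $w_{j,\alpha}=1-g_j$.
Other advertisers, if any, have weight $0$.
Let $y_j$ be the probability that impression $j$ is among the first $n$ impressions that the algorithm assigns to $a$.

\begin{lemma}\label{lem:prefix}
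Suppose that for each $t$ the algorithm satisfies~\eqref{eq:goal} with coefficient $c^{(t)}$ on the first $t$ pages.
Let $Q_0=0$ and $Q_t=\sum_{j=\max\{1,t-n+1\}}^t(g_j-1+c^{(t)})$. Then
\[
 \sum_{j\le t}y_jg_j\ge Q_t\quad\text{for all }t,
 \qquad\text{and}\qquad
 \sum_{t=1}^T\frac{Q_t-Q_{t-1}}{g_t}\le n .
\]
\end{lemma}
\begin{proof}
Let $V_t=\sum_{j\le t}(1-g_j)$.
On the first $t$ pages the expected revenue is at most $V_t+\sum_{j\le t}y_jg_j$.
The optimal revenue is $V_t$ plus the last $\min\{t,n\}$ gains.
As gains are positive, every optimal assignment has $R_a(OPT)=\min\{t,n\}$.
So the right side of~\eqref{eq:goal} is $V_t+Q_t$, which gives the first claim.

Now multiply the $t$-th inequality by $1/g_t-1/g_{t+1}\ge0$, reading $1/g_{T+1}$ as $0$, and sum over $t$.
The left sides add up to $\sum_jy_j\le n$, and the right sides add up to $\sum_t(Q_t-Q_{t-1})/g_t$.
\end{proof}

For $d=n$ the theorem only says $c\le1$, so let $d>n$.
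Then $0<\kappa(d/n)<1$, and it suffices to consider $0<c<1$.
Put $g=1-c$ and $d=Kn+s$ with $0\le s<n$.
Write the $d$ pages row by row into $n$ columns.
Column $i$ has length $\ell_i=K+1$ if $i\le s$, and $\ell_i=K$ otherwise.
The page in row $k$ and column $i$ gets the gain
\begin{equation}\label{eq:gains}
 g_{(k-1)n+i}=g^{\,1-k/\ell_i}.
\end{equation}
These gains are non-decreasing, because $\frac k{K+1}\le\frac kK\le\frac{k+1}{K+1}$ for $k\le K$.
With the convention $g_j=g$ for $j\le0$, summing column by column gives
\begin{equation}\label{eq:columns}
 \sum_{j=1}^d\Bigl(1-\frac{g_{j-n}}{g_j}\Bigr)=\sum_{i=1}^n\ell_i\bigl(1-g^{1/\ell_i}\bigr)=nF_{d/n}(g).
\end{equation}
Every prefix of this input keeps the promise.
So Lemma~\ref{lem:prefix} applies with $c^{(t)}=c$, and then $Q_t-Q_{t-1}=g_t-g_{t-n}$.
Together with~\eqref{eq:columns} it yields $F_{d/n}(1-c)\le1$, that is, $c\le\kappa(d/n)$. \qed

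\subsection{Proof of Theorem~\ref{thm:ratio}}
We replace the exchange by competing advertisers who drop out at random, as in the classical instance of~\cite{KVV}.
Let $g=1-\kappa(d/n)$ and take the gains~\eqref{eq:gains}, so that the sum in~\eqref{eq:columns} equals $n$.
Put $\pi_j=g_1/g_j$ for $1\le j\le d$ and $\pi_j=0$ for $j>d$. Further put
\[
 p_j=\pi_j-\pi_{j+n},\qquad P=\sum_{j=1}^dp_j=\sum_{j=1}^n\frac{g_1}{g_j}.
\]
Each of $N$ advertisers draws an independent lifetime $\tau_a\in\{1,\dots,d\}$ with $\Pr[\tau_a\ge j]=\pi_j$.
Page $j$ has $\lfloor Np_j\rfloor$ slots. Each slot has weight $1$ for the advertisers with $\tau_a\ge j$ and weight $0$ for the others.

\emph{First consider $OPT$.}
Give the slots of page $j$ to distinct advertisers with $j\le\tau_a<j+n$, as far as possible.
No advertiser gets more than $n$ slots in total.
The number of candidates for page $j$ is binomial with mean $Np_j$, so $\E[R(OPT)]\ge NP-O(d\sqrt N)$.

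\emph{Now consider the algorithm.}
Let $Y_{a,j}$ indicate that on page $j$ advertiser $a$ receives one of its first $n$ impressions of weight $1$.
This requires $\tau_a\ge j$.
The first $j$ pages have the same distribution given $\tau_a\ge j$ as given $\tau_a=d$. Hence
\[
 \sum_jg_j\,\E[Y_{a,j}]=g_1\sum_j\E[Y_{a,j}\mid\tau_a=d]\le g_1n .
\]
Moreover $\sum_aY_{a,j}\le Np_j$. Splitting $Y_{a,j}$ into $g_jY_{a,j}+(1-g_j)Y_{a,j}$ we get
\[
 \E[R(\A)]\le N\Bigl(g_1n+P-\sum_jg_jp_j\Bigr).
\]
The last $n$ terms of $\sum_j g_jp_j$ equal $g_1$. For the others we use~\eqref{eq:columns} and obtain
\[
 \sum_jg_jp_j=g_1n+g_1\sum_{j=n+1}^d\Bigl(1-\frac{g_{j-n}}{g_j}\Bigr)
 =g_1n+g_1\sum_{j=1}^n\frac g{g_j}=g_1n+gP .
\]
Thus $\E[R(\A)]\le\kappa(d/n)\cdot NP$, and the theorem follows for large $N$. \qed

\section{A Multi-Slot Algorithm Based on Bidding Rules}\label{sec:rules}
Consider the following game for a capacity $n$.
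In round $j$ a player names a bid $r_j\in[0,1]$.
An adversary then declares the round won ($y_j=1$) or lost ($y_j=0$).
A \emph{bidding rule} determines $r_j$ from $y_1,\dots,y_{j-1}$.
It \emph{achieves $c$ after $T$ rounds} if
\begin{equation}\label{eq:rule}
 \min\Bigl\{n,\sum_{j=1}^Ty_j\Bigr\}-\sum_{j=1}^Ty_jr_j\ \ge\ \sum_{j\in J}(c-r_j)
\end{equation}
for all $y\in\{0,1\}^T$ and all $J\subseteq\{1,\dots,T\}$ with $|J|\le n$.
An \emph{$(n,d,c)$-rule} is one that achieves $c$ after $T$ rounds for every $T\le d$.

\begin{algorithm}[ht]
\caption{}\label{alg:assign}
\begin{enumerate}
\item For each $a\in A$ and each level $v>0$ start a copy $(a,v)$ of the rule of $a$.
\item When page $S$ arrives
 \begin{enumerate}
 \item If $S$ is eligible for $a$, let $r_a(v)$ be the next bid of copy $(a,v)$ and set $b_{i,a}=\int_0^{w_{i,a}}r_a(v)\,dv$ for $i\in S$. Otherwise set $b_{i,a}=0$. Set $b_{i,\alpha}=w_{i,\alpha}$.
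 \item Assign $S$ by a valid map $\sigma$ that maximizes $\sum_{i\in S}b_{i,\sigma(i)}$.
 \item If $S$ is eligible for $a$, tell each copy $(a,v)$ that it won if $a$ received an impression of weight at least $v$, and that it lost otherwise.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:assign} turns bidding rules into an assignment.
Levels that lie between the same two weights received by $a$ have the same history.
So $r_a$ is a step function, and each page adds at most one copy per advertiser that has to be stored.
Step~2b is a weighted bipartite matching problem.

\begin{proposition}\label{prop:reduction}
Suppose that $T_a$ pages of the input are eligible for $a$, and that the rule of $a$, for capacity $n_a$, achieves $c_a$ after $T_a$ rounds.
Then the output $\A$ of Algorithm~\ref{alg:assign} satisfies $R(\A)\ge R_\alpha(\B)+\sum_{a\in A}c_aR_a(\B)$ for every valid assignment $\B$.
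\end{proposition}
\begin{proof}
We may assume that $\B$ gives at most $n_a$ impressions to each $a\in A$, since unpaid impressions can be moved to the exchange.
Let $b_a(\A)$ and $b_a(\B)$ be the sums of the values $b_{i,a}$, as computed by the algorithm, over all impressions that $\A$, resp.\ $\B$, gives to $a$.
By Step~2b, summed over the pages,
\begin{equation}\label{eq:pages}
 R_\alpha(\A)+\sum_{a\in A}b_a(\A)\ \ge\ R_\alpha(\B)+\sum_{a\in A}b_a(\B).
\end{equation}
Apply~\eqref{eq:rule} to copy $(a,v)$, where $J$ is the set of rounds in which $\B$ gives $a$ a weight of at least $v$, and integrate over $v>0$.
Both assignments give $a$ at most one impression per round.
Hence $\min\{n_a,\sum_jy_j\}$ integrates to $R_a(\A)$ and $\sum_jy_jr_j$ to $b_a(\A)$.
Likewise $|J|$ integrates to $R_a(\B)$ and $\sum_{j\in J}r_j$ to $b_a(\B)$. Therefore
\[
 R_a(\A)-b_a(\A)\ \ge\ c_aR_a(\B)-b_a(\B).
\]
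Adding these inequalities for all $a\in A$ to~\eqref{eq:pages} proves the claim.
\end{proof}

Different advertisers may use different rules.
The constant bid $1$ is an $(n,n,1)$-rule, and it makes the advertiser act as a second exchange.
An $(n,\infty,\gamma_n)$-rule is given in Section~\ref{sec:square}, so every advertiser can also keep the guarantee of~\cite{DH}.

\section{A Bidding Rule Exploiting Bounded Supply}\label{sec:main}
We now match Theorem~\ref{thm:lower}.
A bid $r$ gives the player a gain of $1-r$ if it wins, and it can appear on the right side of~\eqref{eq:rule} even if it loses.
Algorithm~\ref{alg:rule} therefore keeps $n$ \emph{marks} that bound the $n$ largest values $1-r_j$ so far.
Each increase of a mark is paid for by a fraction of a win.
The unused fractions are stored as \emph{credits}, one for each point of a grid.
We write $x^+=\max\{x,0\}$.

\begin{algorithm}[ht]
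\caption{}\label{alg:rule}
\smallskip
Parameters: $n$ and $c\in(0,1)$. Let $L=\lceil\sqrt n\,\rceil$, $\varepsilon=c/L$ and $h_k=1-c+k\varepsilon$ for $0\le k\le L$. We require $\varepsilon<h_0$.
\begin{enumerate}
\item Initialize marks $m_1=\dots=m_n=h_0$ and credits $D_0=\dots=D_L=0$.
\item In each round
 \begin{enumerate}
 \item Select a smallest mark $m_i$ and let $q_k=(h_k-m_i)^+/(h_k-\varepsilon)$ for all $k$.
 \item Let $p$ be the largest index with $q_p\le D_p$, and bid $1-h_p$.
 \item If the round is won and $p<L$, set $k=p+1$ and add $1$ to $D_k$. Otherwise set $k=p$.
 \item Subtract $q_k$ from $D_k$ and replace $m_i$ by $\max\{m_i,h_k\}$.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all integers $d\ge n\ge1$ there is an $(n,d,c)$-rule with $c=\kappa(d/n)-2/\sqrt n$.
With these rules, on every input that respects the finite supply bounds $d_a$, Algorithm~\ref{alg:assign} obtains
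\[
 R(\A)\ \ge\ R_\alpha(OPT)+\sum_{a\in A}\Bigl(\kappa(d_a/n_a)-\frac2{\sqrt{n_a}}\Bigr)R_a(OPT).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
We first check that Algorithm~\ref{alg:rule} is well defined and keeps all credits in $[0,1)$.
Since $m_i\ge h_0>\varepsilon$, we have $q_0=0$ and $0\le q_k<1$ for all $k$. So $p$ exists, and $D_0$ stays $0$.
If $k=p$, the new credit is $D_p-q_p\in[0,1)$.
If $k=p+1$, then $q_k>D_k$ by the choice of $p$, and the new credit is $D_k+1-q_k\in[0,1)$.

We use the following notation.
\begin{itemize}
\item A win is \emph{paid} if $p<L$. All other wins have the bid $1-h_L=0$.
\item The \emph{load} of a round is the amount $q_k$ subtracted in Step~2d, and $\Lambda$ is the total load so far.
\item $M$ is the total increase of the marks in Step~2d so far.
\end{itemize}
The check above and the next two lemmas remain valid if marks are also raised between rounds, to values of at most $1$. We need this in Section~\ref{sec:ext}.

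\begin{lemma}\label{lem:left}
If $\Lambda\le n-\sqrt n$, then the left side of~\eqref{eq:rule} is at least $M$.
\end{lemma}
\begin{proof}
Let $W_k$ be the number of paid wins added to $D_k$, and let $\Lambda_k$ be the load subtracted from it.
Then $W_k=\Lambda_k+D_k$.
So the number $W$ of paid wins satisfies $W<\Lambda+L<n+1$, and thus $W\le n$.
A paid win added to $D_k$ has the bid $1-(h_k-\varepsilon)$.
Hence the left side of~\eqref{eq:rule} is at least
\[
 W-\sum_{j\text{ paid win}}r_j=\sum_k(h_k-\varepsilon)W_k\ \ge\ \sum_k(h_k-\varepsilon)\Lambda_k=M .
\]
The last equality holds because Step~2d raises the selected mark by exactly $(h_k-\varepsilon)q_k$.
\end{proof}

\begin{lemma}\label{lem:right}
Let $J$ be a set of at most $n$ past rounds, and let all current marks be at least $z$.
Then $\sum_{j\in J}(1-r_j-z)\le\sum_{i=1}^n(m_i-z)$.
\end{lemma}
\begin{proof}
Fix a number $x$.
In a round with $1-r_j\ge x$ we have $h_k\ge h_p\ge x$.
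So either all $n$ marks are at least $x$ already, or the number of such marks grows by one.
Marks never decrease.
Hence the number of marks that are at least $x$ is at least the number of $j\in J$ with $1-r_j\ge x$.
Integrating over $x>z$ gives $\sum_i(m_i-z)\ge\sum_{j\in J}(1-r_j-z)^+$.
\end{proof}

The supply bound enters only through the load. Let $u(x)=(x-\varepsilon)/(1-\varepsilon)$ and $u_0=u(h_0)>0$.

\begin{lemma}\label{lem:load}
Suppose that at most $d$ rounds have been played and that mark $i$ was selected in $\ell_i$ of them. Then
\[
 \Lambda\ \le\ \sum_{i=1}^nF_{\ell_i}\bigl(u_0/u(m_i)\bigr)\ \le\ nF_{d/n}(u_0).
\]
\end{lemma}
\begin{proof}
A round that takes the selected mark from $x$ to $x'\ge x$ has load $1-u(x)/u(x')$.
The $\ell_i$ quotients belonging to mark $i$ have the product $u_0/u(m_i)$.
The inequality of arithmetic and geometric means now gives the first bound.

For the second bound, $u(m_i)\le1$ implies $F_{\ell_i}(u_0/u(m_i))\le F_{\ell_i}(u_0)$. The function
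\begin{equation}\label{eq:perspective}
 (\ell,z)\mapsto\ell\,(1-e^{-z/\ell}),\qquad \ell,z\ge0,
\end{equation}
with value $0$ at $\ell=0$, is the perspective of the concave function $1-e^{-z}$ and thus jointly concave.
Being also non-negative, it is non-decreasing in $\ell$.
For $z=\ln(1/u_0)$ and integral $\ell$ it equals $F_\ell(u_0)$.
So the interpolation $\rho\mapsto F_\rho(u_0)$ is concave and non-decreasing as well.
Jensen's inequality and $\sum_i\ell_i\le d$ finish the proof.
\end{proof}

Now let $\rho=d/n$ and $c=\kappa(\rho)-2/\sqrt n$.
If $c\le0$, the constant bid $0$ satisfies~\eqref{eq:rule}.
Otherwise we run Algorithm~\ref{alg:rule}, which is allowed because $\varepsilon<1/\sqrt n<h_0$. We have
\[
 u_0\ \ge\ h_0-\varepsilon\ \ge\ 1-\kappa(\rho)+1/\sqrt n .
\]
For integers $k\ge1$ the derivative $F_k'(g)=-g^{1/k-1}$ is at most $-1$ on $(0,1]$, and hence so is $F_\rho'$.
This gives $F_\rho(u_0)\le1-1/\sqrt n$, and so $\Lambda\le n-\sqrt n$ by Lemma~\ref{lem:load}.
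By Lemma~\ref{lem:left} the left side of~\eqref{eq:rule} is at least $M=\sum_i(m_i-h_0)$.
By Lemma~\ref{lem:right} with $z=h_0=1-c$, this is at least $\sum_{j\in J}(c-r_j)$.
So Algorithm~\ref{alg:rule} is an $(n,d,c)$-rule, and Proposition~\ref{prop:reduction} gives the revenue bound. \qed

\section{An Exact Threshold for Deterministic Algorithms}\label{sec:square}
Theorem~\ref{thm:main} improves on $\gamma_n$ whenever $d/n$ is fixed and $n$ is large.
We now find, for every $n$, the exact supply at which improvement ceases to be possible.

\begin{theorem}\label{thm:square}
If $n\le d\le n^2$, there is an $(n,d,c)$-rule with $c>\gamma_n$.
If $d>n^2$, no deterministic algorithm guarantees a coefficient above $\gamma_n$ for an advertiser with capacity $n$ and supply bound $d$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:square}}
Let $\eta_x=(1+1/n)^{x-n}$ for $0\le x\le n$. Then $\eta_0=1-\gamma_n$, $\eta_n=1$, and
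\begin{equation}\label{eq:eta}
 \eta_0+\dots+\eta_{x-1}=n(\eta_x-\eta_0).
\end{equation}

\emph{First let $d>n^2$.}
We use the input of Lemma~\ref{lem:prefix} with $n^2+1$ pages.
Block $0$ is one page of gain $\eta_0$, and block $x=1,\dots,n$ consists of $n$ pages of gain $\eta_x$.
Suppose that a deterministic algorithm guarantees $c>\gamma_n$, and call impression $j$ \emph{counted} if $y_j=1$.
By Lemma~\ref{lem:prefix}, the gains counted up to the end of block $x$ sum to more than $n(\eta_x-\eta_0)$, for each $x\ge0$.

We show by induction that at least $x+1$ impressions are counted by the end of block $x$.
If this holds for all earlier blocks, the first $x$ counted impressions have gains of at most $\eta_0,\dots,\eta_{x-1}$, respectively.
By~\eqref{eq:eta} they do not suffice, so there is one more.
For $x=n$ this is a contradiction, because at most $n$ impressions are counted.

\emph{Now let $d\le n^2$.}
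The \emph{stage} $x$ of the game is the number of wins so far, capped at $n$.
In stage $x$ we bid $1-\eta_x-\delta\xi$, where $\delta>0$ is small and $\xi$ is defined as follows.
Let $Z$ be the sum of $\xi$ over the rounds won so far, and let $G=n-Z$.
\begin{itemize}
\item In stage $0$ we use $\xi=-1$, and in stage $n$ we use $\xi=0$.
\item In a stage $0<x<n$ we use $\xi=G$ in its first $n-1$ rounds and $\xi=-nG$ in all its later rounds.
\end{itemize}
After the first win $G=n+1$.
A win in a stage $0<x<n$ changes $G$ to $0$ if it occurs in the first $n-1$ rounds of the stage, and to $(n+1)G$ otherwise.
So $G\ge0$ throughout, and once $G=0$ it stays $0$.

We claim that~\eqref{eq:rule} holds with $c=\gamma_n+\delta$.
If the game ends in stage $x$ and round $j$ was played in stage $x_j\le x$, then by~\eqref{eq:eta} the claim reads
\begin{equation}\label{eq:perturb}
 n(\eta_x-\eta_0)+\delta Z\ \ge\ \sum_{j\in J}(\eta_{x_j}-\eta_0)+\delta\sum_{j\in J}(\xi_j+1).
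\end{equation}
For $\delta=0$ this is true after any number of rounds, which gives the $(n,\infty,\gamma_n)$-rule announced in Section~\ref{sec:rules}.
With at most $d$ rounds there are only finitely many pairs $(y,J)$, and the values $\xi_j$ do not depend on $\delta$.
So for small $\delta>0$ all bids lie in $[0,1]$, and every instance of~\eqref{eq:perturb} that is strict at $\delta=0$ remains true.

It remains to check the instances that are tight at $\delta=0$.
If $x=0$, both sides vanish for every $\delta$.
If $x\ge1$, tightness means that $J$ consists of $n$ rounds of stage $x$, and we have to show $\sum_{j\in J}\xi_j\le-G$.
\begin{enumerate}
\item If $x<n$, at least one round of $J$ has $\xi_j=-nG$, and the others have $\xi_j\le G$. The sum is at most $(n-1)G-nG=-G$.
\item If $x=n$, the sum is $0$, so we need $G=0$. Suppose $G>0$. Then each of the stages $1,\dots,n-1$ lasted at least $n$ rounds.
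Together with stage $0$ and the rounds in $J$ these are at least $n^2+1>d$ rounds, a contradiction.
\end{enumerate}
Hence the rule is an $(n,d,\gamma_n+\delta)$-rule. \qed

\section{Reserve Prices and Unreliable Supply Bounds}\label{sec:ext}
So far the publisher knew the exchange values and correct supply bounds. We finally relax both assumptions.

For the exchange values the argument of~\cite{DH} carries over to 1-slot pages.
Assume their property~$P$: the exchange buys impression $i$ at a price $w_{i,\alpha}$ that does not depend on the reserve price, whenever the reserve price is at most $w_{i,\alpha}$.
Offer $i$ at the reserve price $\max_{a\in A}b_{i,a}$, and give it to a maximizing advertiser if it remains unsold.
This carries out Step~2b of Algorithm~\ref{alg:assign}, the only step whose outcome depends on $w_{i,\alpha}$.
Thus for 1-slot pages and under property~$P$, all our guarantees hold with unknown exchange values.

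Now let the supply bound be $d=Kn$ for an integer $K\ge1$, but allow the input to exceed it.
Let $0<\mu\le c<1$.
We ask for the coefficient $c$ if at most $d$ pages are eligible for the advertiser, and for the coefficient $\mu$ otherwise. Define
\[
 \Psi_K(c,\mu)=\max_{1-c\le h\le1}\ \Bigl\{F_K\Bigl(\frac{1-c}h\Bigr)+\Bigl(\ln\frac1{h+c-\mu}\Bigr)^{\!+}\Bigr\}.
\]

\begin{theorem}\label{thm:robust}
If $\Psi_K(c,\mu)>1$, then for no $n$ does a randomized algorithm guarantee the pair $(c,\mu)$.
If $\Psi_K(c,\mu)<1$, then for all sufficiently large $n$ Algorithm~\ref{alg:assign} guarantees it with a suitable bidding rule.
\end{theorem}
\begin{proof}
Let $g=1-c$ and $\Delta=c-\mu$.

\emph{The lower bound.}
Suppose the pair is guaranteed, and fix $h\in[g,1]$.
We apply Lemma~\ref{lem:prefix} with $c^{(t)}=c$ for $t\le d$ and $c^{(t)}=\mu$ for $t>d$.
The input starts with $K$ blocks of $n$ pages, where block $k$ has the gain $g(h/g)^{k/K}$.
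These contribute $nF_K(g/h)$ to the sum in the lemma, and $Q_d=n(h-g)$.

If $h+\Delta<1$, we append blocks $k=0,\dots,N$ of $n$ pages with gains $(h+\Delta)^{1-k/N}$.
The first of them contributes $(Q_{d+n}-Q_d)/(h+\Delta)=0$.
The others contribute $nF_N(h+\Delta)$, which tends to $n\ln\frac1{h+\Delta}$ as $N\to\infty$.
The total is at most $n$ for every $h$ and $N$, so $\Psi_K(c,\mu)\le1$.

\emph{The rule.}
Run Algorithm~\ref{alg:rule} with parameter $c$. For large $n$ we have $\varepsilon<h_0$.
Just before round $d+1$ \emph{lift} each mark $m_i$ to $\max\{m_i,\theta\}$, where $\theta\le1$ is the largest value for which the total increase is at most $n\Delta$. Then continue as before.
Note that $\theta\ge h_0+\Delta=1-\mu$.

Assume for the moment that always $\Lambda\le n-\sqrt n$.
Up to round $d$ the rule achieves $c$, as in Section~\ref{sec:main}.
Later we have $M\ge\sum_i(m_i-h_0)-n\Delta=\sum_i(m_i-(1-\mu))$.
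So Lemma~\ref{lem:left} and Lemma~\ref{lem:right} with $z=1-\mu$ show that the rule achieves $\mu$, and Proposition~\ref{prop:reduction} applies.

\emph{The load.}
Let $c'$, $\mu'$ and $\Delta'$ be $c$, $\mu$ and $\Delta$ divided by $1-\varepsilon$, so that $u_0=1-c'$.
We show that $\Lambda\le n\Psi_K(c',\mu')$.
This is at most $n-\sqrt n$ for large $n$, because $\Psi_K$ is continuous and $\varepsilon\to0$.

By Lemma~\ref{lem:load} the first $d$ rounds have load at most $nF_K(u_0)\le n\Psi_K(c',\mu')$.
If $\theta=1$, there is no further load.
So let $\theta<1$, in which case the lift adds exactly $n\Delta$.
Let $m_i$ and $m_i'$ denote the marks just before and just after the lift, and let $f(x)=-\ln u(x)$.
Since $1-s\le-\ln s$ for $s>0$, all later rounds together have load at most $\sum_if(m_i')$.
As $f$ is convex,
\[
 f(m_i+\Delta)-f(m_i')\ \ge\ f'(m_i')\,(m_i+\Delta-m_i')\ \ge\ f'(\theta)\,(m_i+\Delta-m_i').
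\]
The second step holds because either $m_i'=\theta$ or $m_i'=m_i>\theta$.
The right sides sum to $0$, so $\sum_if(m_i')\le\sum_if(m_i+\Delta)$.

Put $z_i=\ln(u(m_i)/u_0)$, and let $\ell_i$ count the selections of mark $i$ in the first $d$ rounds.
With the first bound of Lemma~\ref{lem:load} we obtain
\[
 \Lambda\le\sum_{i=1}^nH(\ell_i,z_i),\qquad H(\ell,z)=\ell\,(1-e^{-z/\ell})-\ln(u_0e^z+\Delta').
\]
The function $H$ is concave, since it is~\eqref{eq:perspective} minus a convex function.
The $\ell_i$ have mean $K$. Let $\bar z$ be the mean of the $z_i$ and let $h=u_0e^{\bar z}\in[u_0,1]$.
Jensen's inequality gives
\[
 \Lambda\le nH(K,\bar z)=n\Bigl(F_K(u_0/h)+\ln\frac1{h+\Delta'}\Bigr)\le n\Psi_K(c',\mu').\qedhere
\]
\end{proof}

For example, $\Psi_2(0.74,0.59)\approx0.991$.
So a large contract can be guaranteed $0.74$ if its supply is at most twice its capacity, and $0.59$ in any case.
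Some loss is unavoidable. For $c>\mu=1-1/e$ the expression in $\Psi_K$ equals $1$ at $h=1-c$, and its derivative there is $\frac1{1-c}-\frac1{1-\mu}>0$, so $\Psi_K(c,\mu)>1$.

We leave open the trade-off for non-integral $d/n$, and the exact order of the loss of deterministic algorithms against $\kappa(d/n)$, which Theorem~\ref{thm:main} bounds by $2/\sqrt n$.

\end{document}
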